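# A Short Proof of the Characterization of Elicitable Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steinwart, Pasin, Williamson and Zhang showed that, for a continuous and strictly locally non-constant property of distributions with bounded densities, elicitability, identifiability and convexity of the level sets are equivalent. They also determined all locally Lipschitz, order sensitive scoring functions of such a property. We give a short proof of their theorem that uses neither a separation theorem nor measurable selection. The identification function is read off from the linear span of a level set, and a suitable normalization makes it depend continuously on the level. The proof does not need the underlying measure space to be separable, and the identification function it produces has no exceptional levels.

**Keywords:** Elicitation, identification function, scoring function, convex level sets.

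## 1. Introduction

Many numerical summaries of a probability distribution solve a risk minimization problem. The mean minimizes the expected squared error, and the median minimizes the expected absolute error. A summary, or *property*, that arises in this way is called *elicitable*. Since risks are linear in the distribution, the level sets of an elicitable property are convex (Osband, 1985). This paper is about the converse.

For finitely many outcomes, a converse is due to Lambert et al. (2008). Lambert (2012) considered continuous densities on compact metric spaces. Steinwart et al. (2014) found a gap in his argument and proved the theorem for bounded densities on a separable finite measure space. They separate sublevel from superlevel sets with the Hahn–Banach theorem. They then use Aumann's selection principle and Bochner integration to show that the separating functional is measurable in the level. Steinwart (2015) develops this approach further in normed spaces, and obtains continuous dependence on the level under an additional hypothesis.

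We prove Theorem 8 and Corollary 9 of Steinwart et al. (2014), which together form their main result. Three short lemmas replace the twenty-two auxiliary results in their Appendices D–F. Only textbook analysis is assumed.

Several ideas come from earlier work. Viewing an identification function as a family of separating functionals is Lambert's idea, as is deducing their boundedness from the continuity of the property. (We rely on the account of his proof in Steinwart et al. (2014), and have not consulted later revisions of his preprint.) The fact that a level set spans the kernel of its separating functional is Lemma 29 of Steinwart et al. (2014). They use it for uniqueness once existence is known, whereas we start from the span and obtain both at once. Our integration and differentiation steps are condensed versions of theirs and go back to Osband.

Measuring a distribution by how much of a reference distribution must be mixed in to reach a given level is a device from utility theory; see Fishburn (1982) and Dekel (1986). Conlon (1995) and Akita (2024) gave simpler proofs of Dekel's representation theorem, and our continuity argument is related to Akita's. His proof applies finite-dimensional separation on a compact domain and takes strict betweenness as an axiom. It yields affine functionals, whereas here one needs a bounded, jointly measurable function of level and outcome. Finally, the use of martingales to choose jointly measurable densities is due to Doob; see Dellacherie and Meyer (1982, V.58).

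In §2 we fix the setting and explain the argument. In §3 we give the remaining definitions and integrate identification functions. The main results are stated in §4, and §5 shows by example why the normalization matters. Appendices A–D contain the proofs.

## 2. Informal Description of the Argument

Let $(Y,\mathcal A,\mu)$ be a measure space with $0<\mu(Y)<\infty$. Rescaling $\mu$ only rescales densities, so we assume $\mu(Y)=1$. We write $L_p:=L_p(\mu)$ and $\langle v,f\rangle:=\int vf\,d\mu$. Throughout, $\Delta$ is one of the two sets
$$
\Delta^{\ge0}:=\{h\in L_\infty: h\ge 0,\ \langle 1,h\rangle=1\},\qquad
\Delta^{>0}:=\{h\in\Delta^{\ge0}:\operatorname{ess\,inf}h>0\},
$$
and we identify a distribution $h\,d\mu$ with its density $h$. A *property* is a map $T:\Delta\to\mathbb R$. We denote the interior of its image $\operatorname{im}T$ by $I$.

**Definition 1** *A property $T$ is* strictly locally non-constant *if, for each $t\in I$, the set $\{T=t\}$ is contained in the $\|\cdot\|_\infty$-closure of $\{T<t\}$ and in that of $\{T>t\}$.*

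**From now on, $T$ is $\|\cdot\|_1$-continuous and strictly locally non-constant.** In particular, $\operatorname{im}T$ is an interval. We also assume that $T$ is not constant; the constant case is discussed at the end of §4.

Suppose that the level sets of $T$ are convex. The task is to find bounded functions $v_t$, $t\in I$, such that $v_t(y)$ is jointly measurable in $(t,y)$ and
$$
\operatorname{sign}\langle v_t,h\rangle=\operatorname{sign}\bigl(t-T(h)\bigr),\qquad h\in\Delta. \tag{1}
$$
Integrating in $t$ then gives a scoring function whose risk decreases up to $T(h)$ and increases afterwards.

We extend $T$ to positive multiples of densities by $T(ch):=T(h)$, so that mixing becomes addition. Next we fix two large positive functions $a$ and $b$, the *anchors*, with $T(a)<t<T(b)$. The proof rests on three observations.

*The level set spans a hyperplane.* A segment whose ends lie on opposite sides of the level $t$ crosses that level. Modulo the span of $\{T=t\}$, its ends are therefore negative multiples of each other. Hence every function is a multiple of $a$ modulo this span, and local non-constancy keeps $a$ out of the span. The coefficient of $a$ is a linear functional with the signs required in (1).

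*The anchors bound the functional.* Adding a density to an anchor does not move it across the level. This bounds the functional on all densities, so it is represented by some $v_t\in L_\infty$.

*The anchors give continuity in $t$.* Our functional is normalized by $\langle v_t,a\rangle=1$. Thus, if $T(g)>t$, then $-\langle v_t,g\rangle$ is the amount of $a$ that must be added to $g$ to bring $T$ down to $t$. This amount is continuous in $t$. Joint measurability then follows by averaging $v_t$ over finer and finer partitions of $Y$.

## 3. Scoring Functions as Integrals of Identification Functions

Intervals carry the Lebesgue $\sigma$-algebra and the Lebesgue measure $\lambda$, and products carry the product $\sigma$-algebra. A measure on an interval is *strictly positive* if it charges every non-empty open subinterval. A function on an interval is *locally bounded* if it is bounded on compact subintervals.

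Let $A\supset\operatorname{im}T$ be an interval. A *scoring function* is a map $S:A\times Y\to\mathbb R$ whose risks
$$
R_h(t):=\int S(t,y)h(y)\,d\mu(y),\qquad t\in A,\ h\in\Delta,
$$
exist in $[-\infty,\infty]$. Such an $S$ is

- *consistent* if, for every $h$, the unique minimizer of $R_h$ is $T(h)$;
- *order sensitive* if, for every $h$, the risk $R_h$ is strictly decreasing on $A\cap(-\infty,T(h)]$ and strictly increasing on $A\cap[T(h),\infty)$;
- *locally Lipschitz* if, on each compact subinterval of $A$, the functions $S(\cdot,y)$, $y\in Y$, have a common Lipschitz constant.

The property $T$ is *elicitable* if it has a consistent scoring function.

A map $V:A\times Y\to\mathbb R$ is an *identification function* if there is a Lebesgue null set $Z$ such that $V(t,\cdot)\in L_1$ for $t\in A\setminus Z$ and
$$
\langle V(t,\cdot),h\rangle=0\iff T(h)=t,\qquad t\in I\setminus Z,\ h\in\Delta .
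$$
It is *oriented* if $\langle V(t,\cdot),h\rangle$ has the sign of $t-T(h)$ for these $t$ and $h$. It is *strong* if one can take $Z=\emptyset$. The property $T$ is *identifiable* if it has an identification function. Since $1\in\Delta\subset L_\infty$, a function belongs to $L_1$ exactly when it is integrable under every distribution in $\Delta$.

**Proposition 2** *Let $V:\operatorname{im}T\times Y\to[-1,1]$ be a measurable, strong, oriented identification function. Let $w:\operatorname{im}T\to\mathbb R$ be measurable and locally bounded, $t_0\in\operatorname{im}T$, and $\kappa\in L_1$. Then*
$$
S(t,y):=\int_{t_0}^tV(r,y)w(r)\,dr+\kappa(y)
$$
*is a measurable, locally Lipschitz scoring function. It is order sensitive if and only if $w\ge0$ almost everywhere and $w\,d\lambda$ is strictly positive.*

## 4. Existence and Form of Identification and Scoring Functions

The following theorem contains Theorem 8 of Steinwart et al. (2014). They assume that $\mu$ is separable and assert the identification and norm conditions in i) for almost every level.

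**Theorem 3** *Suppose that all level sets of $T$ are convex.*

*i) There is a measurable, strong, oriented identification function $V^*:\operatorname{im}T\times Y\to[-1,1]$ with $\|V^*(t,\cdot)\|_\infty=1$ for every $t\in I$.*

*ii) Every measurable, oriented identification function $V$ on $\operatorname{im}T\times Y$ satisfies $V(t,y)=w(t)V^*(t,y)$ almost everywhere with respect to $\lambda\otimes\mu$, for some measurable $w:\operatorname{im}T\to(0,\infty)$.*

*iii) Let $S$ be a measurable, locally Lipschitz, consistent scoring function on $\operatorname{im}T\times Y$. Then there is a measurable, locally bounded $w:\operatorname{im}T\to\mathbb R$ such that, $\lambda\otimes\mu$-almost everywhere, $\partial_tS(t,y)$ exists and equals $w(t)V^*(t,y)$. Moreover, $S$ is order sensitive if and only if $w\ge0$ almost everywhere and $w\,d\lambda$ is strictly positive.*

The main result is their Corollary 9, again without separability.

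**Corollary 4** *The following are equivalent:*

*i) $\{T=t\}$ is convex for every $t\in\operatorname{im}T$.*

*ii) $\{T<t\}$ and $\{T>t\}$ are convex for every $t\in\operatorname{im}T$.*

*iii) $T$ has a bounded identification function.*

*iv) $T$ is elicitable.*

*v) $T$ has a non-negative, measurable, locally Lipschitz, order sensitive scoring function.*

*Suppose these conditions hold, and let $t_0\in\operatorname{im}T$. Then each measurable, locally Lipschitz, order sensitive scoring function $S$ on $\operatorname{im}T\times Y$ can be written as*
$$
S(t,y)=\int_{t_0}^tV^*(r,y)w(r)\,dr+\kappa(y),\qquad t\in\operatorname{im}T,\ y\in Y\setminus N. \tag{2}
$$
*Here $\mu(N)=0$, $\kappa\in L_1$, the weight $w\ge0$ is measurable and locally bounded, and $w\,d\lambda$ is strictly positive.*

If $T$ is constant, then $I=\emptyset$, and i)–v) hold with $A=\operatorname{im}T$ and $S=V=0$. Formula (2) then reduces to $S(t_0,\cdot)=\kappa$, and $\kappa\in L_1$ just means that the risks are finite.

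## 5. An Example

The following example is not used in the proofs. It shows that $t\mapsto\langle V^*(t,\cdot),f\rangle$ can be discontinuous. This is why we establish continuity under the normalization $\langle v_t,a\rangle=1$ and divide by the norm only afterwards.

Let $\mu$ be the uniform distribution on $Y=[-1,1]$, and put
$$
V(t,y):=t-y+2\cdot\mathbf 1_{\{0<y<t\}},\qquad t,y\in[-1,1].
$$
For $h\in\Delta$, the function $t\mapsto\langle V(t,\cdot),h\rangle$ is continuous, changes sign, and has difference quotients at least $1$. Let $T(h)$ be its zero. Since $|V|\le3$, we have $|T(h)-T(h')|\le3\|h-h'\|_1$. The functions $V(t,\cdot)$ satisfy (1), so the level sets are convex. By (1), mixing $h\in\{T=t\}$ with a small amount of a density from $\{T<t\}$ or $\{T>t\}$ moves it into that set. Thus $T$ is strictly locally non-constant.

The value $T(h)$ has the sign of the mean of $h$, so $0\in I$. Now $\|V(0,\cdot)\|_\infty=1$, whereas $\|V(t,\cdot)\|_\infty=2+t$ for $t>0$. By the uniqueness statement in Lemma 6 below, $V^*(t,\cdot)=V(t,\cdot)/\|V(t,\cdot)\|_\infty$ for all $t\in I$. Consequently,
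$$
\lim_{t\downarrow0}\langle V^*(t,\cdot),f\rangle=\tfrac12\langle V^*(0,\cdot),f\rangle,\qquad f\in L_1 .
$$
In particular, the additional hypothesis G5 of Steinwart (2015), which by his Theorem 4.1 is equivalent to weak\* continuity of the norm-one family, can fail in $L_1$.

## Appendix A. Standard Tools and the Proof for Section 3

Besides the intermediate value theorem, Fubini's theorem and dominated convergence, the appendices use three standard facts.

- Every $\|\cdot\|_1$-bounded linear functional on the dense subspace $L_\infty$ of $L_1$ has the form $\langle v,\cdot\rangle$ with $v\in L_\infty$, and its norm is $\|v\|_\infty$ (Rudin, 1987, Theorem 6.16).
- A Lipschitz function on a compact interval is differentiable almost everywhere and is an indefinite integral of its derivative. An indefinite integral has its integrand as derivative almost everywhere (Rudin, 1987, Theorems 7.20 and 7.11).
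- Lévy's upward theorem: if $\mathcal F_1\subset\mathcal F_2\subset\cdots$ are sub-$\sigma$-algebras of $\mathcal A$ that generate $\mathcal F$, and $v\in L_1$, then $\mathbb E_\mu(v\mid\mathcal F_n)\to\mathbb E_\mu(v\mid\mathcal F)$ almost everywhere (Williams, 1991, Theorem 14.2).

**Proof [Proposition 2]** Since $|V|\le1$ and $w$ is locally bounded, $S$ is locally Lipschitz and has finite risks. By Fubini's theorem, $S$ is measurable and
$$
R_h(t)=R_h(t_0)+\int_{t_0}^tw(r)\,\langle V(r,\cdot),h\rangle\,dr .
$$
For $r\in I$, the second factor of the integrand has the sign of $r-T(h)$. The stated conditions on $w$ therefore imply order sensitivity.

Conversely, let $S$ be order sensitive. Given $t_1<t_2$ in $\operatorname{im}T$, choose $h$ with $T(h)=t_1$. Then $R_h$ is strictly increasing on $[t_1,t_2]$. On this interval the integrand is thus almost everywhere non-negative and not almost everywhere zero. Its second factor is positive on $(t_1,t_2)$, so both statements carry over to $w$. ∎

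## Appendix B. The Span of a Level Set

Let $K:=\{ch:c>0,\ h\in\Delta\}$, and extend $T$ to $K$ by $T(g):=T(g/\|g\|_1)$. The extension is $\|\cdot\|_1$-continuous. The cone $K$ is closed under addition and contains every bounded function $g\ge1$, so it spans $L_\infty$. Sets such as $\{T=t\}$ still denote subsets of $\Delta$. Put
$$
B:=\{f\in L_\infty: f\ge-1,\ \|f\|_1\le1\}.
$$
This set contains the unit ball of $L_\infty$.

**Lemma 5** *For every compact interval $J\subset I$ there are $a,b\in K$ such that $a+B\subset K$, $b+B\subset K$, and*
$$
T(a+f)<t<T(b+f),\qquad f\in B,\ t\in J. \tag{3}
$$

**Proof** Choose $h\in\Delta$ with $T(h)<\min J$, and put $a:=nh+2$. For $f\in B$ we have $a+f\ge1$ and $\|(a+f)/n-h\|_1\le3/n$. By continuity of $T$ at $h$, the left inequality holds for all $f\in B$ once $n$ is large. The function $b$ is obtained in the same way from a density with $T$-value above $\max J$. ∎

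**Lemma 6** *Let $J,a,b$ be as in Lemma 5, let $t\in J$, and suppose that $\{T=t\}$ is convex. Then there is a $v_t\in L_\infty$ with $\langle v_t,a\rangle=1$ and*
$$
\operatorname{sign}\langle v_t,g\rangle=\operatorname{sign}\bigl(t-T(g)\bigr),\qquad g\in K. \tag{4}
$$
*If $v\in L_1$ satisfies $\langle v,h\rangle=0$ for all $h\in\{T=t\}$, then $v$ is a multiple of $v_t$.*

**Proof** The set $K_t:=\{g\in K:T(g)=t\}$ is non-empty and closed under addition and positive scaling. Hence $H:=K_t-K_t$ is the linear span of $\{T=t\}$.

*Step 1: $a\notin H$.* Suppose that $a+g\in K_t$ for some $g\in K_t$. Definition 1, applied to the density proportional to $a+g$, gives an $f$ with $\|f\|_\infty\le1$ and $T(a+g+f)>t$. On the other hand, $T(a+f)<t$ by (3). The intermediate value theorem gives an $s\in(0,1)$ with $a+f+sg\in K_t$. Adding $(1-s)g\in K_t$ yields $T(a+f+g)=t$, a contradiction.

*Step 2: the functional.* Let $g,g'\in K$ with $T(g)<t<T(g')$. The open segment between them meets $K_t$, so $g$ and $g'$ are negative multiples of each other modulo $H$. Thus, modulo $H$, an element $g\in K$ is

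- a negative multiple of $a$, if $T(g)>t$;
- zero, if $T(g)=t$;
- a negative multiple of $b$, and hence a positive multiple of $a$, if $T(g)<t$.

Since $K$ spans $L_\infty$, Step 1 gives $L_\infty=H\oplus\mathbb Ra$. Let $\ell$ be the linear functional with kernel $H$ and $\ell(a)=1$. By the three cases above, $\ell(g)$ has the sign of $t-T(g)$ for all $g\in K$.

*Step 3: boundedness and uniqueness.* For $f\in B$, (3) gives $\ell(a+f)>0>\ell(b+f)$, that is, $-1<\ell(f)<-\ell(b)$. If $f\in L_\infty$ and $\|f\|_1\le1$, then the positive and negative parts of $f$ lie in $B$, so $|\ell(f)|\le1-\ell(b)$. Therefore $\ell=\langle v_t,\cdot\rangle$ for some $v_t\in L_\infty$.

Finally, for $v$ as in the statement, $v-\langle v,a\rangle v_t$ annihilates both $H$ and $a$. It thus annihilates $L_\infty$ and vanishes almost everywhere. ∎

## Appendix C. Dependence on the Level

**Lemma 7** *Suppose that all level sets of $T$ are convex. Let $J\subset I$ be a compact interval of positive length, fix $a,b$ as in Lemma 5, and let $v_t$, $t\in J$, be given by Lemma 6. Then there is a measurable $V_J:J\times Y\to[-1,1]$ such that, for every $t\in J$, we have $V_J(t,\cdot)=v_t/\|v_t\|_\infty$ almost everywhere.*

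**Proof** *Step 1: continuity.* Fix $g\in b+B$ and put $\varphi(t):=-\langle v_t,g\rangle$, which is positive by (3) and (4). For $s>0$, the number
$$
s-\varphi(t)=\langle v_t,g+sa\rangle
$$
has the sign of $t-T(g+sa)$. Hence $\{\varphi<s\}$ and $\{\varphi>s\}$ are open in $J$, and $\varphi$ is continuous. Taking $g=b+f$ and $g=b$ and subtracting, we see that $t\mapsto\langle v_t,f\rangle$ is continuous for $f\in B$, and by scaling for all $f\in L_\infty$. The positive function $t\mapsto\|v_t\|_\infty$ is a supremum of such functions, so it is lower semicontinuous and therefore measurable.

*Step 2: a countably generated $\sigma$-algebra.* Fix representatives of the $v_q$ with $q\in J\cap\mathbb Q$, and let $\mathcal F$ be the $\sigma$-algebra they generate. For $t\in J$, the bounded function $f:=v_t-\mathbb E_\mu(v_t\mid\mathcal F)$ is orthogonal to all these $v_q$, and hence to $v_t$ by Step 1. It is also orthogonal to $\mathbb E_\mu(v_t\mid\mathcal F)$. So $\langle f,f\rangle=0$, that is, $v_t=\mathbb E_\mu(v_t\mid\mathcal F)$.

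*Step 3: averaging.* Being countably generated, $\mathcal F$ is generated by an increasing sequence of finite $\sigma$-algebras $\mathcal F_n$. Define
$$
V_J(t,y):=\limsup_{n\to\infty}\ \sum_{C}\frac{\langle v_t,\mathbf 1_C\rangle}{\|v_t\|_\infty\,\mu(C)}\,\mathbf 1_C(y),
$$
where $C$ runs over the atoms of $\mathcal F_n$ of positive measure. Each sum takes values in $[-1,1]$ and is jointly measurable by Step 1, so the same holds for $V_J$. For fixed $t$, the sum is a version of $\mathbb E_\mu(v_t\mid\mathcal F_n)/\|v_t\|_\infty$. By Lévy's theorem and Step 2, it converges almost everywhere to $v_t/\|v_t\|_\infty$. ∎

## Appendix D. Proofs for Section 4

**Proof [Theorem 3]** *i).* Write $I$ as a union of compact intervals $J_1,J_2,\dots$ of positive length. For $t\in I$, put $V^*(t,\cdot):=V_{J_k}(t,\cdot)$, where $k$ is the first index with $t\in J_k$. For $t\in\operatorname{im}T\setminus I$, put $V^*(t,\cdot):=0$. The assertion follows from Lemma 7 and (4).

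*ii).* We start with an observation that also serves for iii). Let $U$ be measurable on $\operatorname{im}T\times Y$, and let $Z$ be a Lebesgue null set. Suppose that, for each $t\in I\setminus Z$, the function $U(t,\cdot)$ is integrable and annihilates $\{T=t\}$. For these $t$, Lemma 6 gives
$$
U(t,\cdot)=w(t)V^*(t,\cdot)\quad\mu\text{-a.e.},\qquad\text{where}\quad w(t)=\frac{\langle U(t,\cdot),V^*(t,\cdot)\rangle}{\langle V^*(t,\cdot),V^*(t,\cdot)\rangle}. \tag{5}
$$
By Fubini's theorem, $w$ is measurable and $U=wV^*$ holds $\lambda\otimes\mu$-almost everywhere.

Now take $U=V$. Since $V$ and $V^*$ are both oriented, $w>0$ on $I\setminus Z$. Put $w:=1$ elsewhere.

*iii).* The differences $S(t,\cdot)-S(t',\cdot)$ are bounded. If some $R_h$ were infinite at one point, it would therefore be constant, contrary to consistency. So all risks are finite, and $S(t,\cdot)\in L_1$ for every $t$.

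Since $S(\cdot,y)$ is continuous, its upper and lower derivatives can be computed along rational increments. They are thus measurable on $I\times Y$. Let $U$ be their common value where they agree, and let $U:=0$ on the rest of $\operatorname{im}T\times Y$. For each $y$, they agree at almost every $t$, and
$$
S(t,y)=S(t_0,y)+\int_{t_0}^tU(r,y)\,dr,\qquad t_0,t\in\operatorname{im}T. \tag{6}
$$
By Fubini's theorem, there is a null set $Z$ such that, for each $t\in I\setminus Z$, the derivative $\partial_tS(t,y)$ exists for almost every $y$. For such $t$, the Lipschitz bound and dominated convergence give
$$
R_h'(t)=\langle U(t,\cdot),h\rangle,\qquad h\in\Delta.
$$
By consistency, this vanishes whenever $T(h)=t$. Hence (5) applies. Put $w:=0$ outside $I\setminus Z$. On $I\setminus Z$ we have $|w(t)|=\|U(t,\cdot)\|_\infty$, so the Lipschitz bounds show that $w$ is locally bounded on $\operatorname{im}T$.

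By Fubini's theorem again, there is a $\mu$-null set $N$ such that, for each $y\notin N$, we have $U(r,y)=w(r)V^*(r,y)$ for almost every $r$. Thus (6) becomes (2), with $\kappa:=S(t_0,\cdot)\in L_1$. Since $N$ does not affect the risks, Proposition 2 gives the criterion for order sensitivity. ∎

**Proof [Corollary 4]** *i) ⇒ iii).* This is part i) of Theorem 3.

*iii) ⇒ ii).* Let $Z$ be the exceptional null set of the identification function. For $s\in I\setminus Z$, the set $\{T=s\}$ is cut out of $\Delta$ by a linear equation, so it is convex. By Lemma 6, the sets $\{T<s\}$ and $\{T>s\}$ are then convex as well. For any $t\in\operatorname{im}T$, the set $\{T<t\}$ is the nested union of the sets $\{T<s\}$ with $s\in I\setminus Z$ and $s<t$, and hence is convex. The same argument applies to $\{T>t\}$.

*ii) ⇒ i).* For $s\notin\operatorname{im}T$, each of $\{T<s\}$ and $\{T>s\}$ is $\emptyset$ or $\Delta$. These sets are thus convex for every real $s$, and so is
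$$
\{T=t\}=\bigcap_{\varepsilon>0}\bigl(\{T<t+\varepsilon\}\cap\{T>t-\varepsilon\}\bigr).
$$

*i) ⇒ v).* Apply Proposition 2 to $V^*$ with $w(r):=e^{-|r|}$ and $\kappa:=2$. The resulting scoring function is non-negative, because $|V^*|\le1$ and $\int_{\mathbb R}e^{-|r|}\,dr=2$.

*v) ⇒ iv).* Order sensitivity implies consistency.

*iv) ⇒ i).* Let $S$ be consistent, $T(h_0)=T(h_1)=t$, and $h=(1-\alpha)h_0+\alpha h_1$ with $\alpha\in(0,1)$. Then $t$ minimizes $R_h=(1-\alpha)R_{h_0}+\alpha R_{h_1}$, so $T(h)=t$.

Finally, let $S$ be measurable, locally Lipschitz and order sensitive. Then $S$ is consistent, and the proof of part iii) of Theorem 3 gives (2) with $w\ge0$ almost everywhere and $w\,d\lambda$ strictly positive. Replacing $w$ by $\max\{w,0\}$ leaves (2) unchanged and completes the proof. ∎
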